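\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\sd}{\bigtriangleup}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{Exact Cut Improvement up to the Optimal Radius,\\ without a Conductance Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a vertex set $C$ in a weighted graph, let $\theta(C)$ be the largest weight that one outside vertex sends into $C$, divided by the algebraic connectivity of the subgraph induced by $C$. We give a parameter-free polynomial-time algorithm which, from a cut $\Omega$, finds exactly every set $C$ with $|\Omega\sd C|<(1-\theta(C))|C|$. These sets are nested. Nothing is assumed about the conductance of $C$ or about the rest of the graph. The radius $1-\theta$ is optimal, even for algorithms that return a list. For clusters whose internal degrees are comparable to their algebraic connectivity, a second algorithm attains radius $1-\theta-\delta$ in almost-linear time. In the model of Lai and Mckenzie, the admissible initial error rises from $0.13|C|$ to $\epsilon|C|$ for any $\epsilon<1$, and the final error falls from $o(|C|)$ to zero.
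\end{abstract}

\section{Introduction}
A first attempt at finding a cluster is seldom exact. A diffusion, a classifier or a list of metadata usually gives a set $\Omega$ that misses some members of the target cluster $C$ and contains some strangers. \emph{Cut improvement} is the problem of using the graph to pass from $\Omega$ to $C$.

Lai and Mckenzie \cite{LM} treat this as a sparse recovery problem. They consider graphs made of $O(1)$ nearly regular, nearly perfect expanders, in which each vertex sends a vanishing fraction of its edges to other clusters. Their main result \cite[Theorem 3.4]{LM} says that if $C$ is the smallest cluster and $|\Omega\sd C|\le0.13|C|$, then {\tt ClusterPursuit} reduces the error to $o(|C|)$. To see which hypotheses matter, it helps to separate three properties of a cluster.
\begin{enumerate}
\item \emph{Cohesion}: $C$ is well connected inside. We measure this by the algebraic connectivity $\lambda(C)$ of the induced subgraph.
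\item \emph{Exclusivity}: no single outsider is strongly attached to $C$. We measure this by the largest weight $b(C)$ that an outside vertex sends into $C$.
\item \emph{Isolation}: few edges leave $C$ in total, that is, $C$ has low conductance.
\end{enumerate}
A small community in a large network can have the first two properties while almost all of its edges leave it.

This paper shows that isolation is unnecessary, and determines how much error the other two properties allow one to correct. Put $\theta(C)=b(C)/\lambda(C)$. Our main result, Theorem \ref{thm:main}, is that in \emph{any} graph the algorithm {\tt LiftedPursuit} finds $C$ exactly, in polynomial time, whenever
\begin{equation}\label{eq:radius}
|\Omega\sd C|<\bigl(1-\theta(C)\bigr)|C|.
\end{equation}
A cut may satisfy \eqref{eq:radius} for clusters at several scales. These clusters are then nested, and the algorithm returns all of them.

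We fix notation in \S\ref{sec:prelim} and prove the main theorem in \S\ref{sec:lifted}. In \S\ref{sec:rough} and \S\ref{sec:trim} we develop two faster procedures, {\tt RoughCut} and {\tt TrimCut}. In \S\ref{sec:time} we combine them to reach radius $1-\theta-\delta$ in almost-linear time, given the parameters of the cluster, when its internal degrees are $O(\lambda(C))$. We show in \S\ref{sec:sharp} that \eqref{eq:radius} cannot be relaxed, and discuss earlier work in \S\ref{sec:lit}. In \S\ref{sec:models} we bound $\theta$ in the model of \cite{LM} and in planted random graphs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Graph Notation and Definitions}
The graph $G=(V,E)$ is undirected, has no loops and has at least one edge. Its adjacency matrix $A$ is non-negative. We write $n=|V|$, $m=|V|+|E|$, and $d_{\max}$ for the largest weighted degree. For a matrix $M$ and sets $S,S'$, let $M_S$ be the principal submatrix on $S$ and let $M(S,S')=\sum_{i\in S,j\in S'}M_{ij}$. For a vector, $x(S)=\sum_{i\in S}x_i$. The all-ones matrix is $J$, the entrywise product is $\circ$, and $|M|$ is the entrywise absolute value. Norms are Euclidean or spectral.

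For symmetric $M$ put $\Lap(M)=\diag(M\one)-M$, so that $\one_S^\top\Lap(M)\one_S=M(S,S^c)$. For $|C|\ge2$, let $\lambda(C)$ be the second smallest eigenvalue of $\Lap(A_C)$. By definition,
\begin{equation}\label{eq:gap}
\Lap(A_C)\succeq\lambda(C)\bigl(I-J/|C|\bigr).
\end{equation}
Testing against $\one_Y$ gives the familiar bound
\begin{equation}\label{eq:cut}
A(Y,C\setminus Y)\ge\lambda(C)\,|Y|\,|C\setminus Y|/|C|\qquad(Y\subseteq C).
\end{equation}

\subsection{Optimization and Concentration}
Section \ref{sec:lifted} needs only the ellipsoid method \cite{GLS}, in this form: the least eigenvalue of a rational symmetric linear matrix function can be maximized over an explicit rational polytope, to additive error $\eta$, in time polynomial in the input size and $\log(1/\eta)$.

The fast algorithm uses the following four facts. Its costs are counted in arithmetic operations.

\begin{lemma}\label{lem:learn}
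Let $\mathcal Y=\{y\in\mathbb R^k:0\le y\le c,\ l\le\sum_iy_i\le u\}$ be non-empty, with $k\le n$. There is a rule (a ``learner'') that chooses $y_t\in\mathcal Y$ from the earlier gains $g_1,\dots,g_{t-1}\in[-\Lambda,\Lambda]^k$, in time $O(k\log n)$ per round, such that for every sequence of gains and every $y\in\mathcal Y$,
\[
\frac1T\sum_{t\le T}\langle g_t,y-y_t\rangle\le O\bigl(u\Lambda\sqrt{\log n/T}\bigr).
\]
\end{lemma}
\begin{proof}
After adding a slack coordinate, $\mathcal Y/u$ is a convex subset of a simplex. The bound is then the standard one for following the entropy-regularized leader \cite[\S2]{Sh}. The iterate has coordinates $\min\{c_i,\nu\exp(\eta\sum_{r<t}g_{r,i})\}$, and the normalization $\nu$ is found by sorting.
\end{proof}

The next two lemmas follow from matrix multiplicative weights \cite{AK} and are proved in Appendix \ref{app}. Each algorithm fails with probability at most $\varphi$.

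\begin{lemma}\label{lem:quad}
Given a symmetric $n\times n$ matrix $M$ and $\gamma\in(0,1)$, one can compute $Z=BB^\top$ with all $Z_{ii}\le2$ such that
\[
\langle M,Z\rangle\le f^\top Mf+\gamma\sum_{i,j}|M_{ij}|\qquad\text{for all }f\in[-1,1]^n.
\]
The number of columns of $B$ is $\poly(1/\gamma,\log(n/\varphi))$. The cost is a factor of this form times $n+\operatorname{nnz}(M)$, where $\operatorname{nnz}$ counts non-zero entries.
\end{lemma}

\begin{lemma}\label{lem:delete}
Let $M$ be symmetric of order at most $n$, with $\||M|\|\le\Lambda$, and let $0<\tau\le\Lambda$. Suppose there is an unknown set $F$ of at most $k$ indices such that $f^\top Mf\ge-\tau\|f\|^2$ whenever $f$ vanishes on $F$. Then one can compute a set $R$ of at most $2(\Lambda/\tau)^2k$ indices such that
\[
f^\top Mf\ge-4\tau\|f\|^2\qquad\text{whenever $f$ vanishes on $R$}.
\]
The cost is $\poly(\Lambda/\tau,\log(n/\varphi))$ vector operations and products of $M$ with a vector.
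\end{lemma}

\begin{lemma}[A case of the matrix Bernstein inequality \cite{Tr}]\label{lem:bern}
Let $\Sigma$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $r$, with $\|\mathbb E\Sigma\|\le1$. Then $\mathbb P[\|\Sigma-\mathbb E\Sigma\|\ge t]\le2k\exp(-t^2/(3r))$ for $0<t\le1$.
\end{lemma}

\subsection{The Data Model}
We place no assumption on $G$. The only hypothesis relates the cut to the target.

\begin{definition}
For $|C|\ge2$ let $b(C)=\max_{j\notin C}A(j,C)$, with $b(V)=0$. Let $\theta(C)=b(C)/\lambda(C)$, with $\theta(C)=\infty$ if $\lambda(C)=0$. We say that $\Omega$ \emph{captures} $C$ if \eqref{eq:radius} holds, or equivalently if
\begin{equation}\label{eq:capture}
|\Omega\cap C|-|\Omega\setminus C|>\theta(C)|C|.
\end{equation}
\end{definition}

Missing vertices are easy to restore once all strangers are gone. To \emph{grow} a set $P$ means to add to it, one at a time, a vertex $j\notin P$ that maximizes $A(j,P)$.

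\begin{lemma}\label{lem:grow}
If $P\subseteq C$ and $|P|>\theta(C)|C|$, then growing $P$ to size $|C|$ yields $C$.
\end{lemma}
\begin{proof}
Suppose $P\ne C$. By \eqref{eq:cut}, the average of $A(j,P)$ over $j\in C\setminus P$ is at least $\lambda(C)|P|/|C|>b(C)$. Every $j\notin C$ has $A(j,P)\le b(C)$. So the next vertex lies in $C$, and we conclude by induction.
\end{proof}

\section{The {\tt LiftedPursuit} Algorithm}\label{sec:lifted}
{\tt ClusterPursuit} uses the fact that $\one_C$ is nearly in the kernel of the Laplacian of $G$. This fails without isolation. However, the Laplacian of the \emph{induced} subgraph is a linear function of $\one_C\one_C^\top$, and it does not see the edges leaving $C$. We therefore search for this matrix.

For an integer $1\le s\le|\Omega|$, let $\mathcal X_s$ be the polytope of symmetric $n\times n$ matrices $X$ with
\begin{equation}\label{eq:polytope}
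\tr X=1,\qquad0\le X_{ij}\le X_{jj}\ \text{ for all }i,j,\qquad\sum_{i\in\Omega}X_{ij}\ge sX_{jj}\ \text{ for all }j.
\end{equation}
For $p\ge0$ define the concave function
\[
\Phi_p(X)=\lambda_{\min}\Bigl(\Lap\bigl((A-pJ)\circ X\bigr)\Bigr).
\]
Here $s$ stands for $|\Omega\cap C|$ and $p$ for $\lambda(C)/|C|$. The algorithm searches for both.

\begin{algorithm}[ht]
\caption{{\tt LiftedPursuit}}
\begin{algorithmic}
\State {\bf Input:} Adjacency matrix $A$ with integer entries, and a cut $\Omega$. Put $\eta=(2nd_{\max})^{-n-3}$.
\For{$s=1,\dots,|\Omega|$}
\State (1) Set $p_-=0$, $p_+=d_{\max}+1$ and $X^\#=\one_\Omega\one_\Omega^\top/|\Omega|$.
\State (2) While $p_+-p_->\eta$, let $p=(p_-+p_+)/2$ and do the following.
\State \qquad Find $X\in\mathcal X_s$ and a number $\phi$ with $\max_{\mathcal X_s}\Phi_p-\eta\le\phi\le\Phi_p(X)$.
\State \qquad If $\phi\ge-\eta$, set $p_-=p$ and $X^\#=X$. Otherwise set $p_+=p$.
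\State (3) Let $P$ index the $s$ largest diagonal entries of $X^\#$.
\State (4) Grow $P$ to $V$. Record each set met, including $P$, that $\Omega$ captures.
\EndFor
\State {\bf Output:} The recorded sets.
\end{algorithmic}
\end{algorithm}

The next lemma explains why this works: an outsider with positive diagonal entry is forced to claim more connection to $C$ than its edges can supply.

\begin{lemma}\label{lem:key}
Let $|C|\ge2$, $s=|\Omega\cap C|\ge1$ and $w=|\Omega\setminus C|$.
\begin{enumerate}
\item If $p\le\lambda(C)/|C|$, then $\max_{\mathcal X_s}\Phi_p\ge0$.
\item If $p\ge0$, $X\in\mathcal X_s$ and $\Phi_p(X)\ge-\eta$, then $\bigl(p(s-w)-b(C)\bigr)\sum_{j\notin C}X_{jj}\le\eta n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), take $X=\one_C\one_C^\top/|C|\in\mathcal X_s$. The matrix $\Lap((A-pJ)\circ X)$ vanishes outside $C\times C$. On $C\times C$ it equals $\Lap(A_C)/|C|-p(I-J/|C|)$, which is positive semidefinite by \eqref{eq:gap}.

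For (2), fix $j\notin C$. By \eqref{eq:polytope},
\[
\sum_{i\in C}A_{ij}X_{ij}\le b(C)X_{jj},\qquad
\sum_{i\in C}X_{ij}\ge\sum_{i\in\Omega}X_{ij}-\sum_{i\in\Omega\setminus C}X_{ij}\ge(s-w)X_{jj}.
\]
Testing $\Lap((A-pJ)\circ X)$ against $\one_C$ now gives
\[
-\eta n\le\sum_{j\notin C}\sum_{i\in C}(A_{ij}-p)X_{ij}\le\bigl(b(C)-p(s-w)\bigr)\sum_{j\notin C}X_{jj}.\qedhere
\]
\end{proof}

We can now prove the main result. Rational weights reduce to integer weights by scaling, which does not change $\theta$.

\begin{theorem}\label{thm:main}
For every graph with non-negative integer weights and every $\Omega\subseteq V$, {\tt LiftedPursuit} runs in deterministic polynomial time and outputs precisely the sets $C$ with
\[
|\Omega\sd C|<\bigl(1-\theta(C)\bigr)|C|.
\]
These sets form a chain under inclusion. In particular, there is at most one of each size.
\end{theorem}

\begin{proof}
\emph{Every captured set is found.} Let $\Omega$ capture $C$, and consider the pass with $s=|\Omega\cap C|$. Put $w=|\Omega\setminus C|$, $p^*=\lambda(C)/|C|$ and $g=p^*(s-w)-b(C)$. By \eqref{eq:capture}, $g>0$.

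The number $|C|g$ is an eigenvalue of the symmetric integer matrix $(s-w)\Lap(A_C)-b(C)|C|I$, whose norm is at most $2nd_{\max}$. The product of the non-zero eigenvalues of this matrix is a non-zero integer. Hence $g\ge(2nd_{\max})^{-n}$, and so $\eta\le g/(8n^3)$.

By Lemma \ref{lem:key}(1), $p_+$ always exceeds $p^*$. Step (2) therefore ends with $p_-\ge p^*-\eta$ and $\Phi_{p_-}(X^\#)\ge-\eta$. (If $p_-$ never changes, the latter holds because $\Phi_0=0$ on $\mathcal X_s$.) Lemma \ref{lem:key}(2) gives
\[
\sum_{j\notin C}X^\#_{jj}\le\frac{\eta n}{g-\eta n}<\frac1{n^2}.
\]
Choose $j$ with $X^\#_{jj}\ge1/n$. At least $s$ indices $i$ have $X^\#_{ii}\ge X^\#_{jj}/n$. Otherwise the bound $X^\#_{ij}\le\min\{X^\#_{ii},X^\#_{jj}\}$ would give $\sum_iX^\#_{ij}<(s-1)X^\#_{jj}+X^\#_{jj}$, contrary to \eqref{eq:polytope}. So the $s$ largest diagonal entries are at least $1/n^2$, and $P\subseteq C$. Since $s>\theta(C)|C|$, Lemma \ref{lem:grow} shows that step (4) meets $C$.

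\emph{Running time.} There are polynomially many calls to the ellipsoid method, and $\log(1/\eta)$ is polynomial. A set $C$ with $|C|\ge2$ is captured exactly when $z=|\Omega\cap C|-|\Omega\setminus C|$ is positive and $\lambda(C)>t$, where $t=b(C)|C|/z$. The second condition says that the rational matrix $\Lap(A_C)+(t+1)J/|C|-tI$ is positive definite, which can be decided exactly in polynomial time.

\emph{The chain property.} Suppose $C$ and $C'$ are captured and neither contains the other. Apply \eqref{eq:cut} inside $C'$ to $Y=C'\setminus C$. As $A(Y,C\cap C')\le b(C)|Y|$, we get $|C\cap C'|\le b(C)|C'|/\lambda(C')$. Multiplying this by the symmetric inequality gives
\[
2|C\cap C'|\le2\sqrt{\theta(C)|C|\,\theta(C')|C'|}\le\theta(C)|C|+\theta(C')|C'|.
\]
Thus $|C\sd C'|\ge(1-\theta(C))|C|+(1-\theta(C'))|C'|>|\Omega\sd C|+|\Omega\sd C'|$, which contradicts the triangle inequality.
\end{proof}

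\section{The {\tt RoughCut} Algorithm}\label{sec:rough}
We now remove the ellipsoid method. In \S\S\ref{sec:rough}--\ref{sec:time} we are given $K=|C|$ and numbers $\lambda,\delta>0$, $b$ and $d\ge\lambda$ such that
\begin{equation}\label{eq:params}
\lambda(C)\ge\lambda,\qquad b(C)\le b,\qquad\max_{i\in C}A(i,C)\le d,\qquad|\Omega\sd C|\le(1-b/\lambda-\delta)K.
\end{equation}
Note that $d$ bounds only the degrees \emph{inside} $C$. We rescale the weights so that $\lambda=1$. Then $b+\delta\le1\le d$. With $s=(|\Omega|+(b+\delta)K)/2$, the last condition in \eqref{eq:params} gives
\begin{equation}\label{eq:s}
|\Omega\cap C|\ge s,\qquad|\Omega\setminus C|\le s-(b+\delta)K,\qquad|\Omega|\le2K.
\end{equation}

First we replace $J$ by a sparse symmetric matrix $H$. Let $q=\min\{1,c\ln n/(\delta^2K)\}$, where $c$ is a large absolute constant. Each unordered pair $\{i,j\}$ meeting $\Omega$, with $i=j$ allowed, independently receives weight $(1-\delta/8)/(qK)$ with probability $q$. All other entries are zero. One can sample $H$ in time nearly linear in its size.

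\begin{lemma}\label{lem:H}
With probability at least $1-1/(4n)$, the matrix $H$ has $O(n\delta^{-2}\log n)$ non-zero entries, $\Lap(H_C)\preceq\Lap(A_C)$, and every $j\in V$ satisfies
\[
H(j,\Omega\cap C)\ge\frac sK-\frac\delta4,\qquad H(j,\Omega\setminus C)\le\frac{|\Omega\setminus C|}K+\frac\delta4,\qquad H(j,C)\le2.
\]
\end{lemma}
\begin{proof}
The matrix $\Lap(H_C)$ and the $3n$ scalar sums have means of norm at most $1-\delta/8$, and summands of norm at most $2/(qK)$. If $q=1$ they equal their means. Otherwise Lemma \ref{lem:bern} puts them all within $\delta/8$ of their means, with probability at least $1-1/(8n)$. This gives the scalar bounds and $\|\Lap(H_C)\|\le1$. As $\Lap(H_C)\one=0$, we obtain $\Lap(H_C)\preceq I-J/K\preceq\Lap(A_C)$. The number of sampled pairs has mean at most $2qnK$, and Chernoff's inequality bounds it.
\end{proof}

Next, instead of storing $X$, we let each vertex $j$ nominate the edges of $A$ and of $H$ that it believes lead into the cluster. Its nominations $a_j,h_j\in\mathbb R^V$ must satisfy
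\begin{equation}\label{eq:rows}
\begin{gathered}
0\le a_{ji}\le A_{ji},\qquad a_j(V)\le d,\\
0\le h_{ji}\le H_{ji},\qquad s/K-\delta/4\le h_j(\Omega)\le2,\qquad h_j(V\setminus\Omega)\le2.
\end{gathered}
\end{equation}
This is a product of three polytopes of the kind in Lemma \ref{lem:learn}, and they are non-empty by Lemma \ref{lem:H}. The bounds on the totals keep the number of rounds independent of $d_{\max}$.

\begin{algorithm}[ht]
\caption{{\tt RoughCut}}
\begin{algorithmic}
\State {\bf Input:} $A$, $\Omega$, the parameters in \eqref{eq:params}, and an accuracy $\xi\in(0,1)$.
\State Sample $H$. Put $\gamma=c'\xi\delta/d$ and $T=\lceil\gamma^{-2}\ln n\rceil$, where $c'$ is a small absolute constant.
\For{$t=1,\dots,T$}
\State (1) Learners choose $x\in[0,1]^V$ with $x(V)=K$, and $a_j,h_j$ satisfying \eqref{eq:rows} for each $j$.
\State (2) Put $g_j(Z)=\sum_i(a_{ji}-h_{ji})(Z_{jj}-Z_{ji})$, and write $\sum_jx_jg_j(Z)=\langle M,Z\rangle$ with $M$ symmetric.
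\State (3) Obtain $Z$ by applying Lemma \ref{lem:quad} to $M$ and $\gamma$.
\State (4) Give gain $g_j(Z)$ to $x_j$, gain $Z_{jj}-Z_{ji}$ to $a_{ji}$, and gain $Z_{ji}-Z_{jj}$ to $h_{ji}$.
\EndFor
\State {\bf Output:} $S=\{j:\bar x_j>1/2\}$, where $\bar x$ is the average of the vectors $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rough}
Under \eqref{eq:params}, with probability at least $1-1/(2n)$, {\tt RoughCut} uses $m\cdot\poly(d/(\xi\delta),\log n)$ operations and returns $S$ with $|S\sd C|\le\xi K/2$.
\end{theorem}
\begin{proof}
Take $\varphi=1/(4nT)$ in Lemma \ref{lem:quad}. Assume that all calls succeed and that Lemma \ref{lem:H} holds. We bound the average $v$ of $\sum_jx_jg_j(Z)$ over the rounds from both sides.

For $j\notin C$ we have $a_j(C)\le b$. By \eqref{eq:s}, \eqref{eq:rows} and Lemma \ref{lem:H},
\[
h_j(C)\ge h_j(\Omega)-H(j,\Omega\setminus C)\ge b+\delta/2.
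\]
Let $f=\one_{V\setminus C}$. Then $g_j(ff^\top)=0$ for $j\in C$, while $g_j(ff^\top)=a_j(C)-h_j(C)\le-\delta/2$ for $j\notin C$. Also $\sum_{i,j}|M_{ij}|\le2(d+4)K\le10dK$. Lemma \ref{lem:quad} therefore gives
\[
v\le-\tfrac\delta2\,\bar x(V\setminus C)+10\gamma dK.
\]

For the lower bound, note that $|Z_{jj}-Z_{ji}|\le4$ and $|g_j(Z)|\le20d$. Compare the learner for $x$ with $\one_C$. By Lemma \ref{lem:learn}, $v$ is at least the average of $\sum_{j\in C}g_j(Z)$, minus $O(\gamma dK)$. For each $j\in C$, compare its learners with the $j$-th rows of $A$ and $H$ restricted to $C$, which satisfy \eqref{eq:rows}. This loses a further $O(\gamma d)$ per vertex. In every round these fixed rows earn a total of
\[
\sum_{j\in C}\sum_{i\in C}(A_{ji}-H_{ji})(Z_{jj}-Z_{ji})=\bigl\langle\Lap(A_C)-\Lap(H_C),Z_C\bigr\rangle\ge0.
\]
Hence $v\ge-O(\gamma dK)$.

Together the two bounds give $\bar x(V\setminus C)=O(\gamma dK/\delta)\le\xi K/8$ for small $c'$. Since $\bar x(V)=K$, we have $|S\sd C|\le2\|\bar x-\one_C\|_1=4\bar x(V\setminus C)\le\xi K/2$. Each round needs $Z$ only on the diagonal and on the supports of $A$ and $H$, which gives the stated cost.
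\end{proof}

\section{The {\tt TrimCut} Algorithm}\label{sec:trim}
To apply Lemma \ref{lem:grow} we must remove \emph{every} stranger from $S$. A degree test does not suffice, since strangers may support one another. Instead we find a small set that contains most of them, and delete from it only a part with small boundary. The boundary condition keeps the damage to $C$ from accumulating. Put
\[
\rho=32d/\delta,\qquad\ell=\lceil\rho\ln\rho\rceil,\qquad\xi=\rho^{-\ell-6}.
\]

\begin{algorithm}[ht]
\caption{{\tt TrimCut}}
\begin{algorithmic}
\State {\bf Input:} $A$, a set $S$, and the parameters in \eqref{eq:params}.
\State Delete from $S$, simultaneously, all $j$ with $A(j,S)>2d$.
\For{$\lfloor\log_2K\rfloor+1$ phases}
\State (1) Apply Lemma \ref{lem:delete} to $M=\Lap(A_S)-I+J/K$ with $\Lambda=8d$, $\tau=\delta/16$, $k=\rho^2\xi K$, obtaining $N_0$.
\State (2) For $0\le i<\ell$ put $N_{i+1}=N_i\cup\{j\in S:A(j,N_i)\ge\delta/4\}$. Let $N=N_\ell$.
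\State (3) Find $Y\subseteq N$ minimizing $\psi(Y)=A(Y,S\setminus Y)-(b+\delta/2)|Y|$, and replace $S$ by $S\setminus Y$.
\EndFor
\State {\bf Output:} The set obtained by growing $S$ to size $K$.
\end{algorithmic}
\end{algorithm}

Step (3) is one minimum cut computation: join a source to each vertex of $N$ with capacity $b+\delta/2$, and contract $S\setminus N$ to a sink.

\begin{theorem}\label{thm:trim}
Under \eqref{eq:params}, if $|S\sd C|\le\xi K/2$, then {\tt TrimCut} returns $C$ with probability at least $1-1/(2n)$.
\end{theorem}
\begin{proof}
Take $\varphi=1/(2n^2)$ in Lemma \ref{lem:delete}, and assume that all calls succeed. A vertex of $C$ deleted at the start sends weight more than $d\ge b$ to $S\setminus C$. As $A(C,S\setminus C)\le b|S\setminus C|$, there are at most $|S\setminus C|$ such vertices. So the set $S_0$ entering the first phase has $|S_0\sd C|\le\xi K$ and induced degrees at most $2d$.

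We show that each phase at least halves $W=S\setminus C$ and preserves
\begin{equation}\label{eq:inv}
A(S_0\setminus S,S)\le(b+\delta/2)|S_0\setminus S|,\qquad|C\setminus S|\le\rho\xi K.
\end{equation}

\emph{Step (1).} We have $\||M|\|\le4d+3\le\Lambda$. Let $F$ consist of $W$ and of all $j\in S\cap C$ with $A(j,C\setminus S)>\tau$. Then $|F|\le\xi K+(d/\tau)\rho\xi K\le k$. If $f$ is supported on $S\setminus F$, then
\[
f^\top\Lap(A_S)f=\sum_jA(j,S)f_j^2-f^\top Af\ge f^\top\Lap(A_C)f-\tau\|f\|^2.
\]
By \eqref{eq:gap}, $f^\top Mf\ge-\tau\|f\|^2$. So Lemma \ref{lem:delete} applies, and $|N_0|\le32\rho^2k\le\rho^5\xi K$.

\emph{Step (2).} Let $W_i=W\setminus N_i$. It avoids $N_0$, so $\one_{W_i}^\top M\one_{W_i}\ge-(\delta/4)|W_i|$. As $|W_i|/K\le\xi\le\delta/4$, this gives
\[
A(W_i,S\setminus W_i)\ge(1-\delta/2)|W_i|\ge(b+\delta/2)|W_i|.
\]
At most $b|W_i|$ of this weight goes to $C$, and the rest goes to $W\cap N_i$. Thus $A(W_i,N_i)\ge(\delta/2)|W_i|$. Since degrees are at most $2d$, a fraction at least $\delta/(8d)=4/\rho$ of $W_i$ enters $N_{i+1}$. The degree bound also gives $|N_{i+1}|\le(1+8d/\delta)|N_i|\le\rho|N_i|$. Consequently
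\begin{equation}\label{eq:N}
|W\setminus N|\le\rho^{-4}|W|,\qquad|N|\le\rho^{\ell+5}\xi K=K/\rho.
\end{equation}

\emph{Step (3) halves $W$.} Let $W'=(W\cap N)\setminus Y$. By the minimality of $Y$,
\[
0\le\psi(Y\cup W')-\psi(Y)\le b|W'|+2d|W\setminus N|-(b+\delta/2)|W'|.
\]
Hence $|W\setminus Y|=|W'|+|W\setminus N|\le(4d/\delta+1)|W\setminus N|\le|W|/2$, by \eqref{eq:N}.

\emph{Step (3) preserves \eqref{eq:inv}.} Let $S'=S\setminus Y$. Since $\psi(Y)\le\psi(\emptyset)=0$,
\[
A(S_0\setminus S',S')\le A(S_0\setminus S,S)+A(Y,S')\le(b+\delta/2)|S_0\setminus S'|.
\]
Let $U=C\setminus S'$. By \eqref{eq:inv} and \eqref{eq:N}, $|U|\le\rho\xi K+K/\rho\le\delta K/4$. Now \eqref{eq:cut} gives
\[
(1-\delta/4)|U|\le A(U,C\cap S')\le d|C\setminus S_0|+A(S_0\setminus S',S')\le d\xi K+(b+\delta/2)(|U|+\xi K).
\]
As $b+\delta\le1\le d$, it follows that $|U|\le(8d/\delta)\xi K\le\rho\xi K$.

After the last phase $W$ is empty, so $S\subseteq C$. Moreover $|S|\ge(1-\delta/4)K>bK\ge\theta(C)K$. Lemma \ref{lem:grow} completes the proof.
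\end{proof}

\section{Computational Complexity}\label{sec:time}
We now undo the normalization $\lambda=1$.

\begin{theorem}\label{thm:fast}
Suppose that \eqref{eq:params} holds, and let $\rho=32d/(\lambda\delta)$. With probability at least $1-1/n$, {\tt RoughCut} followed by {\tt TrimCut} returns exactly $C$, using
\[
e^{O(\rho\log^2\rho)}\,m\log^{O(1)}n
\]
operations and $O(\log n)$ minimum cut computations on networks of size $O(m)$.
\end{theorem}
\begin{proof}
Combine Theorems \ref{thm:rough} and \ref{thm:trim}, with $\xi$ as in \S\ref{sec:trim}, so that $1/\xi=e^{O(\rho\log^2\rho)}$. In {\tt TrimCut} the matrix $M$ is sparse plus rank one, so steps (1) and (2) cost $m\cdot\poly(\rho,\log n)$. The final growth costs $O(m\log n)$ with a heap.
\end{proof}

Minimum cuts with polynomially bounded integer capacities can be found in time $m^{1+o(1)}$ with high probability \cite{CKL}. Suppose the weights are polynomially bounded integers, and the parameters are ratios of such integers. Then the total time is $m^{1+o(1)}$ whenever $\rho\le(\log n)^{0.9}$, however large the degrees in $G$ are. The dependence on $\rho$ is severe, and we make no claim about practical speed.

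\section{Can the Radius be Enlarged?}\label{sec:sharp}
No guarantee in terms of $\theta$ can improve on \eqref{eq:radius}, even when the clusters are cliques. Recall that a clique $C$ has $\lambda(C)=|C|$.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item Let $0<t<K$ and $0\le w\le K-t$ be integers. There are a graph, a cut $\Omega$ and two $K$-cliques such that each clique $C$ has $\theta(C)=t/K$, $|\Omega\setminus C|=w$ and $|\Omega\sd C|=(1-\theta(C))K$. An automorphism preserves $\Omega$ and exchanges the cliques.
\item Fix $\theta\in(0,1)$ and $\delta>0$. For infinitely many $n$ there are an unweighted $n$-vertex graph and a cut $\Omega$ for which $n^{\Omega(\log n)}$ cliques $C$ of equal size satisfy $\theta(C)\le\theta$ and $|\Omega\sd C|\le(1-\theta+\delta)|C|$.
\end{enumerate}
\end{theorem}

By (1), the target is already ambiguous at equality in \eqref{eq:radius}, for every mixture of the two kinds of error. By (2), no polynomial-time algorithm works at a larger radius, even if it may return a list.

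\begin{proof}
(1) Take the union of two $K$-cliques sharing $t$ vertices. Each has $b(C)=t$. Let $\Omega$ consist of the shared vertices and $w$ further vertices from each clique.

(2) Fix a prime $q>\max\{1/\theta,1/\delta\}$ and let $r\to\infty$. Join distinct points $(y,z),(y',z')\in\mathbb F_q^r\times\mathbb F_q^r$ when $y\cdot z'=z\cdot y'$. Add a set $\Omega$ of $\lfloor q^r(\theta-1/q)/(1-\theta)\rfloor$ vertices, each adjacent to all other vertices. Then $n=O(q^{2r})$.

Each of the $q^{r(r+1)/2}$ symmetric $r\times r$ matrices $Q$ gives a clique $C=\Omega\cup\{(y',Qy'):y'\in\mathbb F_q^r\}$. An outside point $(y,z)$ is adjacent to $(y',Qy')$ exactly when $(Qy-z)\cdot y'=0$. This holds for $q^{r-1}$ values of $y'$. So
\[
\theta(C)=\frac{|\Omega|+q^{r-1}}{|\Omega|+q^r},
\]
which is at most $\theta$ and tends to $\theta$. Finally, $|\Omega\sd C|/|C|\le1-\theta(C)+1/q$, which is below $1-\theta+\delta$ for large $r$.
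\end{proof}

\section{Comparison with Existing Literature}\label{sec:lit}
The compressive sensing approach of \cite{LM} was developed further by Shen, Lai and Li \cite{SLL} and by Shen and Kang \cite{SK}. They require the random walk Laplacian to be within $o(n^{-1/2})$ and $o(1)$, respectively, of the one obtained by deleting all edges between clusters. The flow-based methods \cite{AL,OZ,VGM} bound the conductance of the output by a multiple of that of the target. These guarantees all depend on isolation.

Local methods such as \cite{ZLM,KK} allow an arbitrary background and need no initial cut, but they recover the cluster only approximately and assume a sparse boundary. Ha, Fountoulakis and Mahoney \cite{HFM} allow an arbitrary background when the edges meeting $C$ are random. Their bound on false positives degrades as the conductance approaches one. Exact recovery from a rough initial partition is known in the stochastic block model \cite{WLZS}, where the whole graph is random. Several of these methods are strongly local or sublinear, which ours are not.

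Exclusivity appears in the $(\alpha,\beta)$-clusters of Mishra, Schreiber, Stanton and Tarjan \cite{MSST}, and in the gap assumption of Arora, Ge, Sachdeva and Schoenebeck \cite{AGSS}. Their algorithms treat dense or random communities and restrict the edges leaving them. Balcan et al.\ \cite{BBBCT} showed that a graph can have $n^{\Omega(\log n)}$ such clusters. Theorem \ref{thm:sharp}(2) adapts that observation, using the classical symplectic graph. We know of no earlier result that determines the radius of exact cut improvement without assuming isolation or randomness.

Several of our tools have precedents. Linear matrix inequalities describing well-connected induced subgraphs were used for signal detection by Qian and Saligrama \cite{QS} and by Aksoylar, Orecchia and Saligrama \cite{AOS}. Our chain argument parallels the distance bound for expander codes \cite{SS}, and turning such a bound into a convex decoder is the theme of \cite{JST}. Lemma \ref{lem:quad} is a variant of the Arora--Kale solver \cite{AK}. Lemma \ref{lem:delete} resembles spectral outlier removal in robust statistics \cite{DHL}. Step (3) of {\tt TrimCut} is modelled on flow improvement \cite{AL} and expander trimming \cite{SW}.

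\section{Which Probabilistic Models Have Small $\theta$?}\label{sec:models}
As in \cite{LM}, ``almost surely'' means with probability $1-o(1)$. Their model assumes that, almost surely, for some $\epsilon_1,\epsilon_2,\epsilon_3=o(1)$:
\begin{enumerate}
\item[(A1)] $V$ is partitioned into $O(1)$ clusters $C_a$;
\item[(A2)] all but the least eigenvalue of the normalized Laplacian of each cluster lie in $[1-\epsilon_1,1+\epsilon_1]$;
\item[(A3)] the degrees of each vertex out of and within its cluster satisfy $d_i^{\rm out}\le\epsilon_2d_i^{\rm in}$;
\item[(A4)] $|d_i^{\rm in}-\bar d|\le\epsilon_3\bar d$ for a common value $\bar d$.
\end{enumerate}
The following special case of Theorem \ref{thm:main} strengthens \cite[Theorem 3.4]{LM}. It applies to every cluster and needs no sparsity parameter.

\begin{theorem}
Assume (A1)--(A4) and fix $\epsilon<1$. Almost surely, for every cluster $C=C_a$ and every $\Omega$ with $|\Omega\sd C|\le\epsilon|C|$, the smallest set with $\theta\le1/2$ in the output of {\tt LiftedPursuit} is exactly $C$.
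\end{theorem}
\begin{proof}
By (A2), $f^\top\Lap(A_C)f\ge(1-\epsilon_1)\min_c\sum_id_i^{\rm in}(f_i-c)^2$. With (A4) this gives $\lambda(C)\ge(1-\epsilon_1)(1-\epsilon_3)\bar d$. By (A3) and (A4), $b(C)\le\epsilon_2(1+\epsilon_3)\bar d$. So $\theta(C)=o(1)$, and $C$ is in the output.

A smaller member $C'$ of the chain is a proper subset of $C$. By \eqref{eq:capture}, $|C'|>|\Omega|/2$, so $u=|C'|/|C|\ge(1-\epsilon)/2$. The eigenvalues of the normalized Laplacian sum to $|C|$, so (A2) forces $|C|\ge1/\epsilon_1$. Hence $|C'|\to\infty$. By \eqref{eq:cut} and (A4),
\[
b(C')\ge(1-o(1))u\bar d,\qquad(|C'|-1)\lambda(C')\le\tr\Lap(A_{C'})=A(C',C')\le(u+o(1))\bar d|C'|.
\]
Thus $\theta(C')\ge1-o(1)>1/2$.
\end{proof}

In this model Theorem \ref{thm:fast} also applies, with $\rho=O(1)$, when $|C|$ and $\bar d$ are given.

We turn to a model in which (A1) and (A3) may fail. Fix $C$ with $K=|C|\to\infty$. Independently, pairs inside $C$ are joined with probability $p$, and pairs with one end in $C$ with probability at most $q\le p$. An adversary who sees these edges then chooses $\Omega$ and all edges outside $C$. Write $I_\mu(t)=\mu-t+t\ln(t/\mu)$.

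\begin{theorem}
In this model the following hold almost surely.
\begin{enumerate}
\item If $Kp/\ln n\to\infty$, then $\theta(C)\le q/p+o(1)$.
\item Suppose $Kp=\alpha\ln n$ and $Kq=\beta\ln n$. If constants $0<\beta<t<t'<\alpha$ satisfy $I_\beta(t)>1$ and $I_\alpha(t')>1$, then $\theta(C)\le t/t'+o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
When $Kp$ is at least a constant times $\ln K$, one has $\|A_C-p(J-I)\|=O(\sqrt{Kp})$ almost surely \cite[Theorem 5.2]{LR}. Testing $\Lap(A_C)$ on vectors orthogonal to $\one$ then gives $\lambda(C)\ge\min_{i\in C}A(i,C)-O(\sqrt{Kp})$.

In case (1), Chernoff and union bounds give $\min_{i\in C}A(i,C)\ge(1-o(1))Kp$ and $b(C)\le Kq+o(Kp)$. In case (2), Chernoff's inequality gives
\[
\mathbb P[A(j,C)\ge t\ln n]\le n^{-I_\beta(t)}\quad(j\notin C),\qquad
\mathbb P[A(i,C)\le t'\ln n]\le n^{-I_\alpha(t')+o(1)}\quad(i\in C),
\]
and a union bound finishes the proof.
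\end{proof}

For example, take $K=n^{0.1}$, $p=\ln^2n/K$, and crossing probability $q=p/2$. Every vertex of $C$ has about $n^{0.9}/2$ times as many neighbours outside $C$ as inside. Nevertheless every cut with at most $0.49K$ errors is corrected exactly, in almost-linear time.

In case (2), suitable $t,t'$ exist exactly when $I_\alpha(t^*)>1$, where $t^*=(\alpha-\beta)/\ln(\alpha/\beta)$ is the point at which $I_\alpha$ and $I_\beta$ cross. For $K$ a fixed fraction of $n$, this is the information-theoretic threshold for exactly recovering a planted dense subgraph \cite{HWX}. So the radius \eqref{eq:radius} stays positive all the way down to that threshold.

\appendix
\section{Proofs of Lemmas \ref{lem:quad} and \ref{lem:delete}}\label{app}
We use the following form of matrix multiplicative weights \cite{AK}.

\begin{lemma}\label{lem:mmw}
Let $0<\gamma\le\Lambda$ and $T=\lceil16\Lambda^2\gamma^{-2}\ln(n+1)\rceil$. In round $t$ an algorithm produces $X_t=B_tB_t^\top$, of order at most $n$, with $\tr X_t\le1$. It then receives a symmetric $G_t$, possibly depending on $X_t$, with $\||G_t|\|\le\Lambda$. The algorithm can ensure, with probability at least $1-\varphi$, that
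\[
\frac1T\sum_t\bigl(u^\top G_tu-\langle G_t,X_t\rangle\bigr)\le\gamma\qquad\text{for all }\|u\|\le1.
\]
The numbers of columns of $B_t$, of vector operations and of products with the $G_t$ are $\poly(\Lambda/\gamma,\log(n/\varphi))$.
\end{lemma}
\begin{proof}
Put $\eta=\gamma/(4\Lambda^2)$, $Y_t=\exp(\eta\sum_{r<t}G_r)$ and $X_t^\circ=Y_t/(1+\tr Y_t)$. The Golden--Thompson inequality, together with $e^z\le1+z+z^2$ for $|z|\le1$, gives
\[
1+\tr Y_{t+1}\le(1+\tr Y_t)\exp\bigl(\eta\langle G_t,X_t^\circ\rangle+\eta^2\Lambda^2\bigr).
\]
Also $1+\tr Y_1\le n+1$ and $1+\tr Y_{T+1}\ge\exp(\eta\sum_tu^\top G_tu)$. So the claim holds for the $X_t^\circ$, with $\gamma/2$ in place of $\gamma$.

It remains to approximate $X_t^\circ$. Let $\zeta$ be a small constant times $\gamma/\Lambda$, and let $\Gamma=\eta\Lambda T$. A Taylor polynomial $E$ for $Y_t^{1/2}$, of degree $O(\Gamma+\log(1/\zeta))$, satisfies $\|E^2-Y_t\|\le\zeta e^{-\Gamma}\le\zeta\min_i(Y_t)_{ii}$. Let $\Xi$ have $r=O(\zeta^{-2}\log(nT/\varphi))$ columns of fresh independent $N(0,1/r)$ entries. Put $\hat Y=E\Xi\Xi^\top E$ and $X_t=\hat Y/(1+\tr\hat Y)$.

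By the Johnson--Lindenstrauss lemma, with probability at least $1-\varphi/T$,
\[
|\hat Y_{ij}-(Y_t)_{ij}|\le O(\zeta)\sqrt{(Y_t)_{ii}(Y_t)_{jj}}\qquad\text{for all }i,j.
\]
Then $|(X_t-X_t^\circ)_{ij}|\le O(\zeta)v_iv_j$, where $v_i=(X_t^\circ)_{ii}^{1/2}$ and $\|v\|\le1$. Hence $|\langle G_t,X_t-X_t^\circ\rangle|\le O(\zeta)v^\top|G_t|v\le\gamma/2$, whichever $G_t$ is chosen.
\end{proof}

Below, $\Pi_S$ is the coordinate projection onto $S$, and a bar denotes the average over the rounds.

\begin{proof}[Proof of Lemma \ref{lem:quad}]
If $M=0$ take $Z=0$. Otherwise scale so that $\sum_{i,j}|M_{ij}|=1$, and let $\pi_i=\sum_j|M_{ij}|$. Indices with $\pi_i=0$ get zero rows in $Z$ and are discarded. Put $D=\diag(\pi)$ and $\tilde M=D^{-1/2}MD^{-1/2}$, so that $\||\tilde M|\|\le1$. Let $\kappa=2/\gamma$.

Run Lemma \ref{lem:mmw} with accuracy $\gamma/2$. Given $X=BB^\top$, let $\Pi$ project onto $\{i:X_{ii}>2\pi_i\}$, and respond with $G=-\tilde M-2\kappa\Pi$. Put $X'=(I-\Pi)X(I-\Pi)$ and $\mu=\tr(\Pi X)=\|\Pi B\|_F^2$. Since $X-X'=\Pi X+(I-\Pi)X\Pi$, Cauchy--Schwarz gives $|\langle\tilde M,X-X'\rangle|\le2\sqrt\mu$.

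For $f\in[-1,1]^n$, the vector $u=D^{1/2}f$ has $\|u\|\le1$ and $u^\top\Pi u\le\mu/2$. Therefore
\[
u^\top Gu-\langle G,X\rangle\ge\langle\tilde M,X'\rangle-f^\top Mf+\kappa\mu-2\sqrt\mu\ge\langle\tilde M,X'\rangle-f^\top Mf-\gamma/2.
\]
Averaging shows that $Z=D^{-1/2}\overline{X'}D^{-1/2}$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:delete}]
Let $\kappa=2\Lambda^2/\tau$. Write any $f$ as $f_0+f_1$ with $f_1=\Pi_Ff$. Then
\[
f^\top Mf\ge-\tau\|f_0\|^2-2\Lambda\|f_0\|\|f_1\|-\Lambda\|f_1\|^2\ge-2\tau\|f_0\|^2-\kappa\|f_1\|^2,
\]
so $M+\kappa\Pi_F\succeq-2\tau I$.

Run Lemma \ref{lem:mmw} with accuracy $\tau$. Given $X$, let $\Pi$ project onto the $\lfloor k\rfloor$ largest diagonal entries of $X$ (all of them if there are fewer), and respond with $G=-M-\kappa\Pi$. As $\langle\Pi,X\rangle\ge\langle\Pi_F,X\rangle$, we have $\langle G,X\rangle\le2\tau$. The lemma gives $M+\kappa\overline\Pi\succeq-3\tau I$.

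Take $R=\{i:\kappa\overline\Pi_{ii}>\tau\}$. Since $\tr\overline\Pi\le k$, we have $|R|\le\kappa k/\tau=2(\Lambda/\tau)^2k$. If $f$ vanishes on $R$, then $f^\top Mf\ge-4\tau\|f\|^2$.
\end{proof}

\end{document}
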